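# How Large Must a Summary Be? Size Thresholds for Two-stage Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage submodular maximization, one selects a summary of $l$ elements from which each of many monotone submodular functions takes its best $k$. We study how far the ratio $1-1/e$ can be improved if the algorithm may keep $O(l^c)$ elements and is still compared with the best $l$. For fixed $k\ge2$, and assuming the randomized Exponential Time Hypothesis, the best polynomial-time ratio is $1-1/e+\Theta(c/k)$ for all $1<c\le k$. We determine it exactly for non-integer $c$ below $3$ or above $k-1$. There it is a step function whose values are the partial enumeration constants of Nemhauser and Wolsey. This settles every non-integer exponent $c>1$ when $k\le4$. In particular, no exponent below $2$ beats $1-(1-1/k)^k$, even for coverage functions. No exponent below $k$ beats $1-1/(2k)$, while $O(l^k\log l)$ elements give $1-\epsilon$.

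## 1. Introduction

We study what is gained by enlarging a summary. Suppose a corpus is summarized for $m$ groups of readers, and each group reads the $k$ articles of the summary that serve it best. Balkanski, Krause, Mirzasoleiman and Singer (2016) modeled this task as *two-stage submodular maximization*. For a summary of size $l$, the ratio of their continuous method tends to $1-1/e$ as $k$ grows. This constant cannot be improved in general (Feige, 1998).

The size of the summary is often a softer constraint than the attention of a reader. The GREEDY-MERGE benchmark of Balkanski et al. ignores it altogether, and they observe that $km$ elements let every function have its favorite set. But $m$ may be enormous. We ask what can be achieved by a summary whose size is polynomial in $l$ and independent of $m$ and of the corpus.

For small $k$ the answer is a staircase. Under the randomized Exponential Time Hypothesis, the optimal polynomial-time ratios with $O(l^c)$ elements are as follows, up to an arbitrarily small additive constant.

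| | $1<c<2$ | $2<c<3$ | $3<c<4$ | $c>4$ |
|---|---|---|---|---|
| $k=2$ | $3/4$ | $1$ | $1$ | $1$ |
| $k=3$ | $19/27$ | $5/6$ | $1$ | $1$ |
| $k=4$ | $175/256$ | $7/9$ | $7/8$ | $1$ |

Thus $l^{2.99}$ elements guarantee no more than $l^{2.01}$. For larger fixed $k$ we find the first two steps and the last step below $1$ exactly. On the other steps we find the gain over $1-1/e$ up to an absolute constant factor. The proofs have three parts.

- **Continuous optimization.** We lift the problem to a linear program over tuples of $q+1$ elements. A two-level rounding keeps $O(l^{q+1}\log l)$ elements and simulates partial enumeration for all functions at once.
- **An agreement theorem.** The elements of our hard instances are partial assignments to a formula. When the formula is unsatisfiable, we constrain the patterns in which the elements of any summary of size $l^{q+2-\delta}$ can typically agree.
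- **Hard objectives.** We construct submodular functions that have value $1$ under full agreement and low value on all these patterns. One of them comes from Shearer's bound for the Lovász Local Lemma.

## 2. Two-Stage Maximization with Larger Summaries

Let $f_1,\dots,f_m$ be normalized monotone submodular functions on a set $N$ of $n$ elements, given by value oracles. For $2\le k\le l\le n$, put

$$F(S)=\sum_{j=1}^m\ \max_{T\subseteq S,\ |T|\le k}f_j(T),\qquad OPT=\max_{|S|\le l}F(S).$$

An algorithm has *size* $L(l)$ and *ratio* $\alpha$ if it always returns a set $S$ with $|S|\le L(l)$, and $\mathbf E[F(S)]\ge\alpha\cdot OPT$. Throughout, $k$ is a constant, and the degree of a polynomial running time may depend on it. Let $\rho_k(c)$ be the supremum of the ratios of randomized polynomial-time algorithms of size $O(l^c)$.

By ETH we mean the randomized hypothesis: no bounded-error algorithm decides 3-SAT with $s$ clauses in time $2^{o(s)}$ (Impagliazzo et al., 2001). Our reductions are deterministic, so the deterministic hypothesis suffices against deterministic algorithms.

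### 2.1. Warm up: one function

For $m=1$, exhaustive search finds an optimal set with $n^k$ queries. With only $O(n^{q+1})$ queries, one can enumerate $q$ elements and continue greedily. Nemhauser and Wolsey (1978) showed that this gives the ratio

$$\alpha_{k,q}=1-\frac{k-q}{k}\Big(1-\frac1{k-q}\Big)^{k-q},\qquad 0\le q\le k-1.$$

Our algorithms can afford all $n^k$ queries to every function. Their only difficulty is to find elements that many functions can share.

### 2.2. Many functions

The same constants nevertheless reappear, with the size of the summary in the role of the number of queries.

**Theorem 2.1.** *Fix $k\ge2$ and an integer $0\le q\le k-1$. Then $\rho_k(c)\ge\alpha_{k,q}$ for all $c>q+1$. If ETH holds and $q\le k-2$, then for all $c<q+2$:*

*(a) $\rho_k(c)\le\alpha_{k,q}$ if $q\in\{0,1,k-2\}$;*

*(b) $\rho_k(c)\le1-1/e+15q/k$ if $q\ge1$;*

*(c) even for explicitly given coverage functions, the best ratio is at most $\alpha_{k,0}$ if $q=0$, and at most $1-1/e+2\sqrt{q/k}$ if $q\ge1$.*

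We have $\alpha_{k,q}\ge1-1/e+q/(ek)$ and $\alpha_{k,0}=1-1/e+\Theta(1/k)$. Under ETH, therefore, $\rho_k(c)=1-1/e+\Theta(c/k)$ for $1<c\le k$, with absolute implied constants. Note also that $\alpha_{k,k-2}=1-1/(2k)$ and $\alpha_{k,k-1}=1$.

From now on $q$ is fixed, $\kappa=k-q$ and $\theta=1-1/\kappa$.

## 3. Continuous Optimization

This section proves the algorithmic part of Theorem 2.1.

**The relaxation.** For each $k$-set $T$, let $Q_j(T)$ be a $q$-subset of $T$ maximizing $f_j$. By submodularity, $f_j(Q_j(T))\ge(q/k)f_j(T)$. We use nonnegative variables $y_{j,T}$ and $x_{Q,a}$, where $|T|=k$, $|Q|=q$ and $a\in N$. Write

$$\mu_j(Q,a)=\frac1\kappa\sum_{T:\ Q_j(T)=Q,\ a\in T\setminus Q}y_{j,T}.$$

With $W=l^{q+1}$, we solve

$$\max\ \sum_{j,T}y_{j,T}f_j(T)\quad\text{s.t.}\quad\sum_Ty_{j,T}=1\ \ \forall j,\qquad\mu_j(Q,a)\le x_{Q,a}\ \ \forall j,Q,a,\qquad\sum_{Q,a}x_{Q,a}=W.$$

An optimal summary contains at most $W$ pairs $(Q,a)$, so the value of the program is at least $OPT$. Both $\mu_j$ and $\nu=x/W$ are distributions on pairs. We use the same symbols for their marginal and conditional distributions.

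**Dependent rounding.** The rounding draws *centers* and gives each a number of *satellites* that decreases with its index.

> **Algorithm 1** CENTERS-AND-SATELLITES
> 1. Solve the program and set $C=\lceil12k^2/\epsilon^3\rceil$.
> 2. For $t=1,\dots,CW$, independently draw a center $Q_t\sim\nu$ and then $\lceil CW/t\rceil$ independent satellites from $\nu(\cdot\mid Q_t)$.
> 3. Return all elements of the centers and all satellites.

We need a form of the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021). A proof is in Appendix A.

**Lemma 3.1.** *Let $Q_1,Q_2,\dots$ be independent samples from a finite distribution $\nu$, and let $\mu'$ have the same support as $\nu$. Using additional randomness, one can choose an index $t$ such that $Q_t\sim\mu'$ and $\mathbf E[t\mid Q_t=Q]\le1+\mu'(Q)/\nu(Q)$.*

**Theorem 3.2.** *For fixed $k$, $q$ and $\epsilon\in(0,1)$, Algorithm 1 runs in polynomial time and has size $O(l^{q+1}\log l)$ and ratio $(1-\epsilon)^3\alpha_{k,q}$.*

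*Proof.* The program has polynomial size, and the size of the output is bounded by a harmonic sum.

Fix $j$ and drop it from the notation. Let $V(Q)$ be the mean of $f(T)$ for $T\sim y$, given $Q(T)=Q$, and let $V(Q)=0$ if $\mu(Q)=0$. The function contributes $\sum_Q\mu(Q)V(Q)$ to the program, and $f(Q)\ge(q/k)V(Q)$.

Put $\omega(Q)=\mu(Q)/\nu(Q)\le W$. Extend the centers to an infinite sequence, apply Lemma 3.1 with $\mu'=(1-\epsilon)\mu+\epsilon\nu$, and condition on $Q_t=Q$. With probability at least $1-\epsilon$ we have $t\le(2+\omega(Q))/\epsilon\le CW$. On this event $Q$ is in the summary. There are two cases.

Suppose $\omega(Q)\le\epsilon/k$. Then $q\ge1$, because $\omega=1$ when $q=0$. Here $\mu'(Q)\ge k\mu(Q)$ and $f(Q)\ge V(Q)/k$. Using $Q$ alone therefore contributes at least $(1-\epsilon)\mu(Q)V(Q)$.

Otherwise $t\le3k\omega(Q)/\epsilon^2$. The constraints give $\mu(a\mid Q)\le(W/\omega(Q))\,\nu(a\mid Q)$. Rejection sampling thus accepts each satellite of $Q_t$ with probability $\omega(Q)/W$, and the accepted ones are independent samples from $\mu(\cdot\mid Q)$. Their number is binomial with mean at least $C\epsilon^2/(3k)\ge4k/\epsilon$. By Chebyshev's inequality, it is at least $\kappa$ with probability at least $1-\epsilon$.

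Add the first $\kappa$ accepted satellites to $Q$. For any current set $A\supseteq Q$, submodularity and monotonicity show that the next one gains at least $(V(Q)-f(A))/\kappa$ in expectation. The final expected value is at least

$$V(Q)-\theta^\kappa\big(V(Q)-f(Q)\big)\ge\alpha_{k,q}V(Q).$$

Since $\mu'\ge(1-\epsilon)\mu$, this case contributes at least $(1-\epsilon)^3\alpha_{k,q}\mu(Q)V(Q)$. Summing over $Q$ and $j$ completes the proof. □

## 4. An Agreement Theorem

We now assume $q\le k-2$. This section builds the ground set of the hard instances. Section 5 supplies the functions.

**The formula.** We use the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007). For some constants $c_0,\epsilon_0>0$ and all large $s$, it maps a 3-CNF formula with $s$ clauses, in polynomial time, to a 3-CNF formula $\psi$ with $M\le s(\log s)^{c_0}$ clauses. If the input is satisfiable, so is $\psi$. Otherwise every assignment violates at least an $\epsilon_0$ fraction of the clauses of $\psi$. We take $c_0$ to be an integer and, by repeating clauses, assume $M\ge s$.

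**Slots and tasks.** Put $h=\lceil s^{1/(10k)}\rceil$, $\eta=\lceil\log s\rceil^{-c_0-1}$ and $l=kh$. Note that $1/\eta$ is polylogarithmic in $h$.

Take disjoint sets $V_1,\dots,V_k$ of $h$ *slots* each. The slots of $V_j$ have *position* $j$. A *task* is a tuple $\mathbf v\in V_1\times\dots\times V_k$, and there will be one function per task. For $B\subseteq[k]$, write $\mathbf v_B=\{v_j:j\in B\}$. Let $\mathbf U$ be a random set containing each slot independently with probability $\eta$.

Each clause will be given a set of slots resembling $\mathbf U$ in the following sense. A *test* consists of a nonempty $B\subseteq[k]$, a graph $G$ on some set of tasks, and a set $\Lambda$ of vertices of $G$. For a set $U$ of slots, let $G[U]$ be the subgraph induced by the tasks with $\mathbf v_B\subseteq U$. The set $U$ *passes* the test if

1. some $\mathbf v\in\Lambda$ has $\mathbf v_B\subseteq U$, and
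2. every two $\mathbf v,\mathbf w\in\Lambda$ are connected in $G[U\cup\mathbf v_B\cup\mathbf w_B]$.

**Claim 4.1.** *In deterministic time $2^{o(s)}$, one can give each clause $C$ a set $U_C$ of slots with two properties. Each slot lies in at most $3\eta M$ of these sets. For every test, the fraction of clauses whose set passes is within $2\eta$ of the probability that $\mathbf U$ passes.*

*Proof.* Consider the events of passing a given test and of containing a given slot. There are $2^{O(h^{2k})}$ of them. Since $\eta^2h\to\infty$, Hoeffding's inequality and a union bound give a list of $h^{2k+1}$ sets that estimates all their probabilities within $\eta$. Exhaustive search finds such a list in time $2^{O(h^{2k+2})}=2^{o(s)}$. Assign its members to the clauses cyclically. The additional error is at most $h^{2k+1}/M=o(\eta)$. □

**The ground set.** Slot $v$ *holds* the clauses $C$ with $v\in U_C$. Let $X_v$ be the set of their variables, so $|X_v|=o(s)$. A *label* is a slot $v$ together with an assignment to $X_v$ that satisfies the clauses held by $v$. The ground set $N$ consists of all labels and has size $2^{o(s)}$. We may assume that every slot has a label, since otherwise $\psi$ is unsatisfiable.

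A label $a$ is *in* a task if its slot is, and $\mathrm{pos}(a)$ is the position of its slot. A nonempty set of labels in $\mathbf v$ *agrees on* $B$ if all their positions lie in $B$ and they have the same restriction to

$$X_B(\mathbf v)=\bigcap_{j\in B}X_{v_j}.$$

**Definition 4.2.** A set $T$ of labels in $\mathbf v$ is *explained* if there are sets $K_a\subseteq[k]$ for $a\in T$, with $\mathrm{pos}(a)\in K_a$ and $|K_a|\le q+1$, such that

$$I\subseteq T\text{ agrees on }B\quad\Longrightarrow\quad B\cap\bigcap_{a\in I}K_a\ne\emptyset.$$

Informally, a summary with far fewer than $l^{q+2}$ labels can tailor a label $a$ to only $q+1$ slots of a task, those in the positions $K_a$. Labels can agree on $B$ only if they were all tailored to one common slot in $B$.

**Theorem 4.3.** *Fix $\delta,\epsilon\in(0,1)$. Let $s$ be sufficiently large and $\psi$ unsatisfiable, and let $S\subseteq N$ have $|S|\le l^{q+2-\delta}$. Then for all but an $\epsilon$ fraction of the tasks $\mathbf v$, every set of at most $k$ labels of $S$ in $\mathbf v$ is explained.*

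*Proof.* Suppose more than $\epsilon h^k$ tasks have an unexplained set. For each such $\mathbf v$, list one as $a_1(\mathbf v),\dots,a_k(\mathbf v)$, allowing repetitions. We construct an assignment that satisfies almost all clauses.

*Step 1: spread classes.* Let $D=h^{\delta/(2k)}$. For each $i\in[k]$ and $a\in S$, start with the family $\mathcal F$ of tasks having $a_i(\mathbf v)=a$, and repeat the following while $|\mathcal F|>D^{q+2}h^{k-q-2}$. Choose a maximal $K\subseteq[k]$ such that some choice of slots in the positions $K$ is shared by at least $D^{-|K|}|\mathcal F|$ members of $\mathcal F$. Remove the members with these slots, and call them an *$i$-class* with *kernel* $K$.

By maximality, no slot in a position outside $K$ occurs in more than a $1/D$ fraction of the class. In particular $\mathrm{pos}(a)\in K$. Also $|\mathcal F|\le D^{|K|}h^{k-|K|}$, which forces $|K|\le q+1$. The total number of tasks left over is at most

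$$k|S|D^{q+2}h^{k-q-2}=O(h^{k-\delta/2}).$$

Discard them. Each remaining task lies in an $i$-class for every $i$, with kernels $K_1,\dots,K_k$. These kernels do not explain its labels. So there are $B,I\subseteq[k]$ such that $\{a_i(\mathbf v):i\in I\}$ agrees on $B$ and

$$B\cap\bigcap_{i\in I}K_i=\emptyset.\tag{1}$$

For a constant $\gamma=\gamma(k,\epsilon)>0$, at least $\gamma h^k$ tasks have the same $(B,I,K_1,\dots,K_k)$. Keep only these. Then repeatedly delete the surviving tasks of any class that has fallen below $\gamma/(2k)$ of its original size. This deletes at most $\gamma h^k/2$ tasks, so a nonempty set $\Omega$ remains.

Restrict all classes to $\Omega$. A uniformly random member of an $i$-class now contains any given slot in a position outside $K_i$ with probability at most $\tau=2k/(\gamma D)$.

*Step 2: a random walk.* Let $G$ be the graph on $\Omega$ that joins two tasks if they share an $i$-class for some $i\in I$. An *$i$-step* moves to a uniformly random member of the current $i$-class. Its transition matrix is symmetric. A *sweep* performs one $i$-step for each $i\in I$, in increasing order.

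Run two independent sweeps from a uniformly random task of $\Omega$, ending at $\mathbf v$ and $\mathbf w$. We claim that, for an independent $\mathbf U$,

$$\mathbf P\big(\mathbf v,\mathbf w\text{ are not connected in }G[\mathbf U\cup\mathbf v_B\cup\mathbf w_B]\big)\le h^{-\Omega(1)}.\tag{2}$$

Condition on $\mathbf v$. By symmetry of the transition matrices, the path from $\mathbf v$ through the starting task to $\mathbf w$ is a walk of at most $2k$ steps of the same kind. Let $J$ consist of the slots on this path that have a position in $B$ and are not in $\mathbf v$. Then $|J|\le2k^2$, and each slot lies in $J$ with probability at most $2k\tau$.

The density of $\mathbf U\cup J$ with respect to $\mathbf U$ is $U\mapsto\mathbf E_J[\eta^{-|J|}\mathbf 1\{J\subseteq U\}]$. With $J'$ an independent copy of $J$, its variance is

$$\mathbf E\big[\eta^{-|J\cap J'|}\big]-1\le4k^3\tau\,\eta^{-2k^2}=h^{-\Omega(1)}.$$

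Let $\Phi(U)$ be the base-2 logarithm of the size of the component of $\mathbf v$ in $G[U\cup\mathbf v_B]$. This potential is nondecreasing in $U$ and lies in $[0,k\log_2h]$. By Cauchy–Schwarz,

$$\mathbf E[\Phi(\mathbf U\cup J)-\Phi(\mathbf U)]\le h^{-\Omega(1)}.$$

On the event in (2), adding $J$ merges the components of $\mathbf v$ and $\mathbf w$. If that of $\mathbf v$ is no larger, its size at least doubles, so $\Phi(\mathbf U\cup J)\ge\Phi(\mathbf U)+1$. Markov's inequality bounds the probability of this case by $h^{-\Omega(1)}$. The other case is symmetric, which proves (2).

*Step 3: a test that almost every clause passes.* Run $\lambda=\eta^{-k-1}$ independent sweeps from one uniformly random task, and let $\Lambda$ be the set of their endpoints. By (1), a sweep redraws every position in $B$. Considering the last such draw, two endpoints share a slot in a given position of $B$ with probability at most $\tau$. If there are no such coincidences, the events $\mathbf v_B\subseteq\mathbf U$ for the endpoints are independent. So $\mathbf U$ fails the test $(B,G,\Lambda)$ with probability at most

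$$\lambda^2k\tau+(1-\eta^k)^\lambda+\lambda^2h^{-\Omega(1)}=o(1).$$

Fix a $\Lambda$ for which this bound holds. By Claim 4.1, $U_C$ passes for all but an $o(1)$ fraction of the clauses.

*Step 4: decoding.* For $\mathbf v\in\Omega$, let $\sigma_{\mathbf v}$ be the common restriction to $X_B(\mathbf v)$ of the labels $a_i(\mathbf v)$, $i\in I$. It satisfies every clause $C$ with $\mathbf v_B\subseteq U_C$. Adjacent tasks share one of these labels, so their assignments coincide wherever both are defined.

For a variable $x$, let $U_x=\{v:x\in X_v\}$. The value $\sigma_{\mathbf v}(x)$ is defined on all of $G[U_x]$ and is constant on each of its components. Set $\sigma(x)=\sigma_{\mathbf w}(x)$ for some $\mathbf w\in\Lambda$ with $\mathbf w_B\subseteq U_x$. If there is none, set $\sigma(x)$ arbitrarily.

Suppose $U_C$ passes the test, and take $\mathbf v\in\Lambda$ with $\mathbf v_B\subseteq U_C$. Every variable $x$ of $C$ has $U_C\subseteq U_x$. By the second condition of the test, $\mathbf v$ is connected in $G[U_x]$ to the task that defines $\sigma(x)$. Hence $\sigma$ coincides with $\sigma_{\mathbf v}$ on the variables of $C$, and satisfies $C$. So $\sigma$ violates only an $o(1)$ fraction of the clauses, a contradiction. □

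## 5. Hard Objectives

A family of normalized monotone submodular functions $f_{\mathbf v}:2^N\to[0,1]$, one per task, has *soundness* $\beta$ if each $f_{\mathbf v}$

- depends only on the labels in $\mathbf v$ and can be evaluated in time $2^{o(s)}$;
- has value $1$ on the $k$ labels in $\mathbf v$ induced by any satisfying assignment of $\psi$;
- has value at most $\beta$ on every explained set of at most $k$ labels.

**Lemma 5.1.** *Under ETH, a construction with soundness $\beta$ implies $\rho_k(c)\le\beta$ for all $c<q+2$.*

*Proof.* Here $m=h^k$. Suppose an algorithm has size $O(l^c)$ and ratio $\beta+2\epsilon$. If $\psi$ is satisfiable, one label per slot gives $OPT=m$. Since $F\le m$, the output then has $F(S)>(\beta+\epsilon)m$ with probability at least $\epsilon$. If $\psi$ is unsatisfiable and $s$ is large, Theorem 4.3 gives $F(S)\le(\beta+\epsilon)m$ for every possible output. Running the algorithm a constant number of times and evaluating $F(S)$ decides satisfiability in time $2^{o(s)}$. □

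Part (c) of Theorem 2.1 uses coverage functions constructed in Appendix D. Parts (a) and (b) use the following notion.

**Views.** Fix a task $\mathbf v$. Let $Y$ be the set of variables that lie in $X_{v_j}$ for at least $k-q$ positions $j$. A *view* is a position $j$ together with an assignment to $Y\cap X_{v_j}$. Each label in $\mathbf v$ has a view, obtained by restriction. Two views are *consistent* if they coincide on their common variables.

**Lemma 5.2.** *Let $T$ be explained, and let $I\subseteq T$ be nonempty with pairwise consistent views. Then the position of some label of $I$ lies in $K_a$ for all $a\in I$. Consequently, $I$ occupies at most $q+1$ positions.*

*Proof.* Suppose $K=\bigcap_{a\in I}K_a$ contains the position of no label of $I$. Then $|K|\le q$, since $\mathrm{pos}(a)\in K_a\setminus K$. The set $B=[k]\setminus K$ contains all positions of $I$, and $X_B(\mathbf v)\subseteq Y$. So $I$ agrees on $B$, contradicting Definition 4.2.

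For the second statement, repeatedly remove a label supplied by the first. The last label $a$ has all the positions of $I$ in $K_a$. □

We will also use the fact that a monotone submodular function stays so if each element is replaced by a set and the function is evaluated on unions.

### 5.1. Exact steps

Nemhauser and Wolsey hide a single good set. We need a function with many overlapping good sets. Define

$$r(t)=\begin{cases}1-t/k,&t\le q,\\(\kappa/k)\,\theta^{t-q},&t\ge q,\end{cases}\qquad g(i)=\begin{cases}1,&i\le q,\\ \dfrac{k-i}{\kappa}\,\theta^{q-i},&q\le i\le k.\end{cases}$$

Then $g(q+1)=1$, $g(k)=0$ and $1-r(k)=\alpha_{k,q}$. The next lemma is proved in Appendix B.

**Lemma 5.3.** *Let $\mathcal P$ be a family of $k$-sets. Suppose that $q=k-2$, or that distinct members of $\mathcal P$ share at most one element. Then*

$$f(A)=1-r(|A|)\prod_{P\in\mathcal P}g(|A\cap P|)$$

*is normalized, monotone and submodular, with values in $[0,1]$.*

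*Proof of Theorem 2.1(a).* Each assignment to $Y$ induces a set of $k$ views. Let $\mathcal P$ be the family of these $2^{o(s)}$ sets. Any $q+1$ positions together hold every variable of $Y$, so distinct members of $\mathcal P$ share at most $q$ views. Hence Lemma 5.3 applies for $q\in\{0,1,k-2\}$.

Let $f_{\mathbf v}(T)$ be the value of $f$ on the views of $T$. A satisfying assignment gives a member of $\mathcal P$, which has value $1$. By Lemma 5.2, the views of an explained set meet each $P$ in at most $q+1$ elements. All factors $g$ then equal $1$, so the soundness is $1-r(k)=\alpha_{k,q}$. □

### 5.2. All steps up to a constant factor

For the remaining values of $q$, we use a submodular function that exists for every graph. It is derived from Shearer's bound in Appendix C.

**Lemma 5.4.** *For every graph and integer $b\ge2$, there is a function $R$ from vertex sets to $[0,1]$ such that $1-R$ is normalized, monotone and submodular, $R$ vanishes on cliques of size $b$, and*

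$$R(A)\ge(1-1/b)^{|A|}-\mathrm{edges}(A)/b^2.$$

*The value $R(A)$ can be computed in time $2^{O(|A|)}$. More generally, for every fixed $\epsilon>0$, the function $1-R$ can be replaced by a normalized monotone submodular function with values in $[0,1]$ that is computable in polynomial time for fixed $b$, equals $1$ on cliques of size $b$, and exceeds $1-R$ by at most $\epsilon$.*

*Proof of Theorem 2.1(b).* If $k<36q$, the stated bound exceeds $1$. So assume $k\ge36q$ and put $b=\lfloor k/(18q)\rfloor\ge2$.

For $\mathbf j\in[k]^b$, form a graph on the pairs $(i,x)$, where $i\in[b]$ and $x$ is a view in position $j_i$. Join $(i,x)$ and $(i',x')$ if $i\ne i'$ and $x,x'$ are consistent. Let $T_{\mathbf j}$ be the set of pairs whose view comes from a label of $T$, and define

$$f_{\mathbf v}(T)=1-\mathbf E_{\mathbf j}[R(T_{\mathbf j})]$$

for uniform $\mathbf j$. A satisfying assignment gives a clique of size $b$, and hence value $1$. We bound this function on explained sets. The efficient version in Lemma 5.4 then adds an arbitrarily small $\epsilon$ to the soundness.

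Let $T$ be explained, with $|T|\le k$. We may assume that its views are distinct, and we identify its labels with them. Let $t_j$ be their number in position $j$. Call position $j$ and its views *light* if $t_j\le b$, and put $\Delta=\sum_{j\text{ light}}t_j(t_j-1)$.

*Few pairs are consistent.* For a light view $x$ and a light position $j\neq\mathrm{pos}(x)$, let $d_j(x)$ count the views of $T$ in position $j$ that are consistent with $x$. By Lemma 5.2, each consistent pair of distinct light views is counted by some $d_j(x)$ with $j\in K_x\setminus\{\mathrm{pos}(x)\}$. Apply $d\le t+d(d-1)/t$, valid for integers $d\ge0$ and $t\ge1$, with $t=t_{\mathrm{pos}(x)}$. The number of such pairs is at most

$$q\sum_{j\text{ light}}t_j^2+\sum_{j\text{ light}}\sum_x\frac{d_j(x)(d_j(x)-1)}{t_{\mathrm{pos}(x)}}\le q(k+\Delta)+q\Delta.$$

To bound the double sum, note that two distinct views in one position differ on a variable of $Y$. This variable is missing from at most $q$ positions, and any view consistent with both lies in one of them. So each ordered pair of distinct views in one position contributes at most $q$.

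*Repeated positions are costly.* Put $u_j=(1-1/b)^{t_j}$ for light $j$, and $u_j=0$ otherwise. For light $j$, the third-order Bonferroni inequality gives $u_j\ge1-t_j/b+t_j(t_j-1)/(3b^2)$. For the other positions, $u_j\ge1-t_j/b$. The average $\bar u$ is therefore at least $1-1/b+\Delta/(3b^2k)$. Since $(1-1/b)^{b-1}\ge1/e\ge1/3$, convexity gives

$$\bar u^{\,b}\ge(1-1/b)^b+\frac{\Delta}{9bk}.$$

Apply Lemma 5.4 when all entries of $\mathbf j$ are light, and use $R\ge0$ otherwise. There are at most $k+2qk+4q\Delta$ ordered consistent pairs of light views, including equal pairs. Hence

$$\mathbf E[R(T_{\mathbf j})]\ge\bar u^{\,b}-\frac{k+2qk+4q\Delta}{2k^2}\ge(1-1/b)^b-\frac{q+1/2}{k},$$

where the last step uses $b\le k/(18q)$. Finally, $(1-1/b)^b\ge(1-1/b)/e$ and $b\ge k/(36q)$. This gives $f_{\mathbf v}(T)\le1-1/e+15q/k$. □

## 6. Related Work

Following Balkanski et al. (2016), Stan et al. (2017) gave a $(1-e^{-2})/2$ approximation that also handles matroid constraints. Mitrovic et al. (2018) gave streaming and distributed algorithms. Nikolaou et al. (2025) improved the guarantee for finite $k$ on a class containing coverage functions. These guarantees are for summaries of size $l$, and none exceeds $1-1/e$.

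Relaxed budgets for a single function are studied by Feldman and Kuhnle (2025). The closest result to our question is that of Kuhnle (2026), who shows that a larger pruned ground set cannot beat $1-1/e+\epsilon$ once $k$ is large relative to $\epsilon$ and the polynomial bounding the number of queries. That obstacle disappears when $n^k$ queries are allowed. Our lower bounds persist in that case.

Our ground set follows Dinur and Manurangsi (2018), who proved an almost linear ETH-hardness factor for 2-CSPs in the number of variables. Sampling one label per variable extends their theorem to lists of total size $l^{3/2-o(1)}$. Theorem 4.3 reaches every exponent below $2$, and continues through the higher exponents, where some agreement is unavoidable. Guruswami et al. (2023) treat lists of constant size. Manurangsi et al. (2021) prove related bounds for dense subgraphs and subhypergraphs under a strong planted clique hypothesis.

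Several of our tools are borrowed. Step 1 of Theorem 4.3 is a spread decomposition (Alweiss et al., 2021; Kupavskii and Zakharov, 2024), and Step 2 uses the usual second-moment comparison of planted and unplanted distributions. Algorithm 1 resembles superposition coding (Cover, 1972). Lemma 5.3 extends the hard function of Nemhauser and Wolsey (1978). Dobzinski and Vondrák (2013) built other functions with many good sets. Lemma 5.4 rests on properties of the independence polynomial due to Shearer (1985) and Scott and Sokal (2005).

## 7. Conclusions

For fixed $k$ and under ETH, raising the exponent of the summary size to $c\in(1,k]$ buys $\Theta(c/k)$ beyond $1-1/e$. Where we know the ratio exactly, it changes only at integer exponents.

We have not proved that $\alpha_{k,q}$ is optimal for $2\le q\le k-3$. By Lemma 5.1, objectives with that soundness would suffice. We also leave open the exact ratios at integer exponents. Finally, our reductions allow $n$ to be superpolynomial in $l$, so they do not address summary sizes measured as powers of $n$.

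## Appendix

### A. Proof of Lemma 3.1

Give the samples the arrival times of a Poisson process of rate $1$. The arrivals of the different values $Q$ form independent processes of rates $\nu(Q)$. Let $A_Q$ be the first arrival time of $Q$. Choose the first occurrence of the value minimizing $A_Q\,\nu(Q)/\mu'(Q)$.

These scaled times are independent exponentials of rates $\mu'(Q)$. So the winner has law $\mu'$, and the minimum has mean $1$ and is independent of the winner. Given that $Q$ wins, $A_Q$ therefore has mean $\mu'(Q)/\nu(Q)$. Conditioning on the winner and on $A_Q$ only forbids arrivals of the other values in certain initial intervals. Hence the expected number of earlier arrivals is at most $A_Q$. □

### B. Proof of Lemma 5.3

Write $R=1-f$. For $q\le i<k$, we have $g(i+1)/g(i)=(1-\frac1{k-i})/\theta\le1$. So $r$ and $g$ are nonnegative and nonincreasing, and $r(0)=g(0)=1$. It remains to show, for distinct $a,a'\notin A$, that

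$$R(A+a)+R(A+a')\le R(A)+R(A+a+a').\tag{3}$$

If $|A|<q$, all four sets have size at most $q+1$. On such sets $R$ equals $1-|\cdot|/k$, so equality holds. If $R(A)=0$, all terms vanish. Otherwise put $x=R(A+a)/R(A)$ and $y=R(A+a')/R(A)$. Both lie in $[0,\theta]$.

If $q=k-2$, then $\theta=1/2$. So $x+y\le1$, and (3) follows.

Otherwise at most one $P\in\mathcal P$ contains both $a$ and $a'$. If there is none, or if $i=|A\cap P|<q$, then $R(A+a+a')/R(A)=xy$. In this case (3) reads $(1-x)(1-y)\ge0$.

Finally, suppose $q\le i\le k-2$, and put $z=1-1/(k-i)$. Then $x=zu$ and $y=zw$, where $u,w\in[0,1]$ collect the factors from the other members of $\mathcal P$. Also $R(A+a+a')/R(A)=(2z-1)uw$. We need

$$1-zu-zw+(2z-1)uw\ge0.$$

The left side is affine in each of $u$ and $w$. Its values at the corners of $[0,1]^2$ are $1$, $1-z$, $1-z$ and $0$, so it is nonnegative. □

### C. Proof of Lemma 5.4

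Put $p=1/b$, and let $Z(A)=\sum_I(-p)^{|I|}$, summed over the independent sets $I\subseteq A$. If $a\notin A$ has neighborhood $\Gamma$, then

$$Z(A+a)=Z(A)-pZ(A\setminus\Gamma).\tag{4}$$

Call $A$ *safe* if $Z$ is positive on all its subsets. Set $R(A)=Z(A)$ for safe $A$, and $R(A)=0$ otherwise.

**A recursion.** We first show, by induction on $|A|$, that for safe $A$, $A'\subseteq A$ and $a\notin A$,

$$Z(A+a)/Z(A)\le Z(A'+a)/Z(A').\tag{5}$$

Write $Z(A)/Z(A\setminus\Gamma)$ as a product of ratios by inserting the elements of $A\cap\Gamma$ one at a time, beginning with those in $A'$. By (4), each ratio lies in $(0,1]$. By induction, each ratio for an element of $A'$ is at most the corresponding one in $Z(A')/Z(A'\setminus\Gamma)$. Thus $Z(A)/Z(A\setminus\Gamma)\le Z(A')/Z(A'\setminus\Gamma)$, and (4) gives (5).

By (5), if $A$ is safe and $Z(A+a)>0$, then $A+a$ is safe. Hence for every $A$, safe or not,

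$$R(A)-R(A+a)=\min\{R(A),\ pR(A\setminus\Gamma)\}.\tag{6}$$

**The properties of $R$.** The right side of (6) is nonnegative, so $R$ is nonincreasing. The right side is then itself nonincreasing in $A$, so $1-R$ is submodular. On a clique of size $i$, (6) gives $R=\max\{0,1-ip\}$.

Every decrement is at most $p$, so $R(A\setminus\Gamma)\le R(A)+p|A\cap\Gamma|$. Therefore $R(A+a)\ge(1-p)R(A)-p^2|A\cap\Gamma|$. The stated lower bound follows by induction. The definition computes $R(A)$ in time $2^{O(|A|)}$.

**Efficient evaluation.** We may assume that $\epsilon<1$ is rational. Replace $1-R$ by $\min\{1,(1-R)/(1-\epsilon)\}$. This function is normalized, monotone and submodular. It equals $1$ whenever $R\le\epsilon$, and it exceeds $1-R$ by at most $\epsilon$.

Choose $t$ with $(1-p)^t\le\epsilon$. By Ramsey's theorem, every set larger than a constant depending on $b$ and $t$ contains a clique of size $b$ or an independent set of size $t$. In either case $R\le\epsilon$, and the new function equals $1$. On smaller sets we compute it from the definition. □

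### D. Coverage functions: proof of Theorem 2.1(c)

We average partition systems in the style of Feige (1998). Fix $2\le b\le k$ and a task $\mathbf v$. For each $b$-set $B\subseteq[k]$, call the assignments to $X_B(\mathbf v)$ *colors*. Take a $k$-wise independent family of maps $H$ from colors to $B$, with uniform values. For fixed $k$, the standard constructions have size polynomial in the number of colors, which is $2^{o(s)}$. By padding the set of colors, we give all these families the same size.

The universe consists of the pairs $(B,H)$. A label $a$ in $\mathbf v$ covers $(B,H)$ if $\mathrm{pos}(a)\in B$ and $H$ maps the restriction of $a$ to $X_B(\mathbf v)$ to $\mathrm{pos}(a)$. Let $f_{\mathbf v}$ be the fraction of the universe covered. The labels of a satisfying assignment have a common color for each $B$, so they cover everything.

Let $T$ be explained, with $|T|\le k$. Let $n_B$ count its labels with position in $B$, and call such a label *informed* if $K_a\cap B\ne\{\mathrm{pos}(a)\}$. By Definition 4.2, two uninformed labels of the same color have the same position. For this $B$, the uninformed labels therefore cover a fraction of at most $1-(1-1/b)^{n_B}$. Each informed label adds at most $1/b$.

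For uniform $B$, we have $\mathbf E[n_B]\le b$. A given label has its position in $B$ and is informed with probability at most $\frac bk\cdot\frac{q(b-1)}{k-1}$. By Jensen's inequality, the soundness is at most

$$1-(1-1/b)^b+\frac{q(b-1)}{k-1}.$$

For $q=0$, take $b=k$ to obtain $\alpha_{k,0}$. For $q\ge1$ we have $k\ge3$, and $b=\lceil\sqrt{k/q}\,\rceil$ gives at most $1-1/e+(1/e+3/2)\sqrt{q/k}$. The proof of Lemma 5.1 applies to these explicit coverage instances and gives the claim. □
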